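# On the Exact Rate of the Gradient Projection Method for Single-Input Optimal Control Problems with Singular Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gradient projection method for smooth, possibly nonconvex, free-endpoint optimal control problems that are affine in a bounded scalar control. We consider a local minimizer with finitely many singular arcs of intrinsic order $q$, which may be reached by chattering. We assume that these arcs are unsaturated and satisfy the strict Kelley condition, that the other zeros of the switching function are simple, and that the cost grows quadratically in Goh's norm. The iterates then converge strongly from every weakly nearby initial control. If this control has bounded variation, the squared $L^2$-error is $O(k^{-1/(2q)})$ and the cost error is $O(k^{-1-1/(2q)})$. If it is also continuous at a junction, both orders are exact. Without growth or structural assumptions, we show that weak convergence of the iterates implies strong convergence, provided that the limit satisfies the strict Kelley condition of the intrinsic order where the constraint is inactive.

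**Keywords:** Gradient projection method, Singular arc, Chattering, Strong convergence, Convergence rate.

**Mathematics Subject Classification (2020).** 49K15, 49M05, 65K10, 90C26.

## 1 Introduction

Solutions of control-affine problems typically consist of bang arcs, where the control constraint is active, and singular arcs, where the switching function vanishes identically. Optimality conditions for such solutions are well developed [9, 10, 1], and switching times may accumulate at the ends of a singular arc [17]. Shooting methods converge quickly once the sequence of arcs is known [2]. The gradient projection method needs no such information, but its behaviour on singular arcs is much less understood.

For convex problems the iterates converge weakly (see e.g. [12]). In a general Hilbert space strong convergence can fail [16]. Even for linear least squares with a pointwise bound, the survey [7] records it only under restrictive conditions or for modified iterations. Rates for solutions that are not bang-bang were obtained in [14] for a different, Bregman-type iteration under a source condition. For gradient projection itself, rates in norm rest on growth conditions [8, 4]. In particular, Preininger and Vuong [15] showed that convexity and

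$$J(u)-J(u^*)\ge\beta\|u-u^*\|^{2\theta+2}\tag{1.1}$$

give $\|u_k-u^*\|^2=O(k^{-1/\theta})$, and they verified (1.1) for a class of bang-bang solutions. They asked under which assumptions such results persist in the presence of singular arcs. There (1.1) fails for every $\theta$ (Remark 3.3), so a different mechanism is needed.

We answer this question for the problem

$$\text{minimize } J(u):=g(x(T))\tag{1.2}$$

subject to

$$\dot x(t)=f_0(x(t))+u(t)f_1(x(t)),\quad x(0)=x_0,\quad u(t)\in[-1,1].\tag{1.3}$$

Here $x(t)\in\mathbb R^n$ and $T$ is fixed. Running costs affine in $u$ and time-dependent data are included by adding states.

We do not assume convexity. We replace (1.1) by quadratic growth in Goh's norm, which measures the $q$-fold primitive of $u-u^*$, where $q$ is the intrinsic order of the problem. We further require finitely many singular arcs, all unsaturated and satisfying the strict Kelley condition, and simple zeros of the switching function elsewhere. Infinitely many switchings are allowed. Our main result, Theorem 3.2, gives strong convergence with a rate from every initial control weakly close to $u^*$. If that control has bounded variation and is continuous at a junction, then

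$$\|u_k-u^*\|^2\asymp k^{-\frac1{2q}},\qquad J(u_k)-J(u^*)\asymp k^{-1-\frac1{2q}}.$$

To our knowledge, these rates are new for this method even in the linear-quadratic case. Theorem 3.5 shows that the strict Kelley condition alone turns weak convergence into strong convergence, for every intrinsic order.

The main observation is that the iterates avoid the oscillating controls responsible for the failure of (1.1). The projection does not increase differences $u(t+h)-u(t)$. By the Kelley condition, neither does the gradient step, in the $L^2$ sense and up to terms of lower order. These terms depend sublinearly on the error, which allows a bootstrap to the exact exponent.

Section 2 contains the assumptions and the estimates that do not involve the algorithm. The convergence theorems are proved in Section 3. Section 4 applies them to a nonconvex example and to Fuller's problem, and Section 5 lists the remaining restrictions.

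## 2 Preliminaries

Let $\mathcal U$ be the set of measurable $u:[0,T]\to[-1,1]$, and let $\|\cdot\|$ be the $L^2$-norm. The weak topology on $\mathcal U$ is compact and metrizable. The letters $c,C$ denote positive constants that may change from line to line. The first two assumptions hold throughout.

**Assumption (C1).** The data $f_0,f_1,g$ are of class $C^\infty$. The solutions of (1.3) exist on $[0,T]$ and are bounded uniformly in $u\in\mathcal U$.

For $u\in\mathcal U$ let $z=(x,p)$, where $\dot p=-D(f_0+uf_1)(x)^\top p$ and $p(T)=\nabla g(x(T))$. The curves $z$ are uniformly bounded and uniformly Lipschitz. The map $u\mapsto z$ is Lipschitz from $L^2$ into $C[0,T]$ and turns weak convergence into uniform convergence. The gradient of $J$ is the switching function

$$\nabla J(u)=\sigma:=\langle p,f_1(x)\rangle,$$

and we let $L>0$ be a Lipschitz modulus of $\nabla J$.

Put $r(t):=|\sigma(t)|$ if $u(t)\ne-\operatorname{sgn}\sigma(t)$, and $r(t):=0$ otherwise. Let $s:=\|r\|$. We call $u$ an *extremal* if $s=0$. Checking the two cases gives, for every $v\in[-1,1]$, the pointwise inequality

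$$\sigma(u-v)+(1-|v|)(|\sigma|-r)\le r|u-v|.\tag{2.1}$$

Let $[f,\tilde f]:=D\tilde f\,f-Df\,\tilde f$. For $j\ge1$ define $f_{j+1}:=[f_j,f_0]$ and $H_j(z):=\langle p,f_j(x)\rangle$.

**Assumption (C2).** The integer $q\ge1$ is such that $[f_j,f_{j+1}]\equiv0$ for $1\le j<q$.

This says that the intrinsic order is at least $q$ (see [11]). For $q=1$ it is no restriction.

The Jacobi identity gives $[[f_i,f_j],f_0]=[f_{i+1},f_j]+[f_i,f_{j+1}]$. By induction on $i+j$, we get $[f_i,f_j]=0$ for $i,j\ge1$ with $i+j\le2q$, and $[f_q,f_{q+1}]=(-1)^{q-1}[f_1,f_{2q}]$. Hence, for every $u\in\mathcal U$,

$$\sigma^{(j)}=(-1)^jH_{j+1}(z)\quad(j<2q),\qquad(-1)^q\sigma^{(2q)}=a(z)u+b(z),\tag{2.2}$$

where $a(z):=\langle p,[f_q,f_{q+1}](x)\rangle$ and $b:=(-1)^qH_{2q+1}$. The *strict Kelley condition* is $a>0$.

The derivatives $\sigma^{(2q)}$ are uniformly bounded. Taylor's formula and the equivalence of norms on polynomials therefore give, on every interval $Q\subset[0,T]$ of length $\ell$,

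$$\|\sigma^{(j)}\|_{L^\infty(Q)}\le C\ell^{2q-j}\Big(1+\ell^{-2q-1}\int_Q|\sigma|\Big),\qquad0\le j\le2q.\tag{2.3}$$

Fix an extremal $u^*$, with associated $z^*$ and $\sigma^*$. For $u\in\mathcal U$ write

$$e:=u-u^*,\qquad\rho:=\sigma-\sigma^*,\qquad F:=J(u)-J(u^*).$$

Note that $\sigma^*e\ge0$. Let $y$ solve $y^{(q)}=e$ with zero initial data. Then $u\rightharpoonup u^*$ if and only if $\|y\|_{C^{q-1}}\to0$. With $\mathcal I:=\{1\le j\le q:\langle\nabla g,f_j\rangle\not\equiv0\}$, put

$$Y:=\big(y,(y^{(q-j)}(T))_{j\in\mathcal I}\big)\in L^2\times\mathbb R^{\mathcal I},\qquad\gamma:=\|Y\|^2.$$

We call $\sqrt\gamma$ *Goh's norm* of $e$. The next two assumptions are used only for the rates.

**Assumption (C3).** The function $\sigma^*$ vanishes on a nonempty finite union $S$ of disjoint closed intervals of positive length, and $a(z^*)>|b(z^*)|$ on $S$. Every zero of $\sigma^*$ outside $S$ is simple. If $J$ is convex, multiplicities less than $2q$ are also allowed.

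The components of $S$ are the *singular arcs*, and their endpoints in $(0,T)$ are the *junctions*. The other zeros may accumulate at junctions, but nowhere else. On $S$ the control $u^*=-(b/a)(z^*)$ is Lipschitz, and $\max_S|u^*|<1$. Off $S$ we have $|u^*|=1$ a.e.

**Assumption (C4).** There is $\beta>0$ such that $F\ge\beta\gamma$ for all $u\in\mathcal U$ in an $L^2$-neighbourhood of $u^*$.

For $q=1$, growth of this kind is the conclusion of the second order sufficient condition in [1, Section 5].

The first lemma is a nonlinear, iterated form of the transformation of Goh and Kelley [9, 10]. We write $\hat f_j(z):=(f_j(x),-Df_j(x)^\top p)$.

**Lemma 2.1.** *There are smooth maps $X,K$, defined near $z^*([0,T])\times\{0\}$, with $\partial_yK(\cdot,0)=a$, such that the following holds for $u$ weakly close to $u^*$.*

*(i) There is a curve $\zeta$ with*

$$\dot\zeta=X(\zeta,y)+u^*\hat f_1(\zeta),\qquad(-1)^q\sigma^{(q)}=K(\zeta,y).\tag{2.4}$$

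*The map $u\mapsto\zeta\in C[0,T]$ is Lipschitz in $L^2$, is weakly continuous, and sends $u^*$ to $z^*$.*

*(ii) We have $\|\rho\|_{C^{q-1}}\le C\sqrt\gamma$ and $|(-1)^q\rho^{(q)}-\tilde ay|\le C\sqrt\gamma$, where $\tilde a\to a(z^*)$ uniformly as $u\rightharpoonup u^*$.*

*(iii) There is a bounded quadratic form $\Omega$ such that $\Omega(Y)-\int_0^Ta(z^*)y^2$ is weakly sequentially continuous and, as $u\rightharpoonup u^*$,*

$$F=\langle\sigma^*,e\rangle+\tfrac12\Omega(Y)+o(\gamma),\qquad\langle\rho,e\rangle=\Omega(Y)+o(\gamma).\tag{2.5}$$

*Proof.* The fields $\hat f_j$ satisfy the same bracket relations as the $f_j$, and the derivative of $H_j$ along $\hat f_i$ is $\langle p,[f_i,f_j]\rangle$. In particular $\hat f_1,\dots,\hat f_q$ commute. For small $\nu\in\mathbb R^q$ let $\Phi_\nu$ be the time-one map of $\sum_j\nu_j\hat f_j$. Its pull-back fixes $\hat f_1,\dots,\hat f_q$, and $\partial_{\nu_j}\Phi_\nu^*\hat f_0=\Phi_\nu^*\hat f_{j+1}$. Therefore

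$$\Phi_\nu^*\hat f_0=X(\cdot,\nu_q)+\sum_{j<q}\nu_j\hat f_{j+1},\qquad X(\cdot,y):=\Phi^*_{(0,\dots,0,y)}\hat f_0.$$

Put $\nu_j(t):=y^{(q-j)}(t)$ and $\zeta(t):=\Phi_{\nu(t)}^{-1}(z(t))$. Then $\dot\zeta=\Phi_\nu^*\hat f_0+u\hat f_1-\sum_j\dot\nu_j\hat f_j$. Since $\dot\nu_1=e$ and $\dot\nu_{j+1}=\nu_j$, this is the first equation in (2.4). The function $H_{q+1}$ is constant along $\hat f_1,\dots,\hat f_{q-1}$. So the second equation holds with $K(\zeta,y):=H_{q+1}(\Phi_{(0,\dots,0,y)}(\zeta))$. This proves (i).

Write $\zeta=(\xi,\pi)$. The map $\Phi_\nu$ is the cotangent lift of a local diffeomorphism $\varphi_\nu$ of $\mathbb R^n$. Thus $\xi$ solves a closed equation driven by $y$, with $\xi(0)=x_0$. The function $G(\xi,\nu):=g(\varphi_\nu(\xi))$ does not depend on $\nu_j$ for $j\notin\mathcal I$, and

$$J(u)=G(\xi(T),\nu(T)),\qquad\pi(T)=\nabla_\xi G(\xi(T),\nu(T)).$$

Gronwall's lemma, applied forwards to $\xi$ and backwards to $\pi$, gives $\|\zeta-z^*\|_\infty\le C\sqrt\gamma$. Since $H_j(z)=H_j(\zeta)$ for $j\le q$, assertion (ii) follows from (2.2) and (2.4).

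Finally let $\psi(\alpha):=J(u^*+\alpha e)$ for $0\le\alpha\le1$, which amounts to replacing $y$ by $\alpha y$. By Gronwall's lemma, the first three $\alpha$-derivatives of $\xi$ are bounded by $C\|y\|$, $C\|y\|^2$ and $C\|y\|_\infty\|y\|^2$. Hence $|\psi'''|\le C\|y\|_{C^{q-1}}\gamma$, and (2.5) holds with $\Omega(Y):=\psi''(0)$.

Express $\langle p^*(T),\partial^2_\alpha\xi(T)\rangle$ as an integral by means of the adjoint equation. The coefficient of $y^2$ is $\langle p^*,[f_q,[f_q,f_0]]\rangle=a(z^*)$. Every other term of $\Omega$ has a factor $\partial_\alpha\xi$ or $\nu_j(T)$, $j\in\mathcal I$, and these depend compactly on $Y$. Q.E.D.

**Lemma 2.2.** *Under (C3) and (C4), the inequality $F\ge\beta\gamma$ holds, with a smaller $\beta>0$, on a weak neighbourhood of $u^*$.*

*Proof.* Otherwise there are $u_n\rightharpoonup u^*$ with $\gamma_n>0$ and $\limsup F_n/\gamma_n\le0$. We may assume that the unit vectors $\hat Y_n:=Y_n/\sqrt{\gamma_n}$ converge weakly. Let $\hat y$ be the first component of the limit, and let $v_n:=y_n/\sqrt{\gamma_n}-\hat y\rightharpoonup0$.

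Take $\chi\in C_c^\infty(\operatorname{int}S)$ with $0\le\chi\le1$. For $\varepsilon\in(0,1)$ take $w\in C_c^\infty(\operatorname{int}S)$ with $\|w-\chi\hat y\|\le\varepsilon$, and define

$$u_n':=u^*+(1-\varepsilon)\big((1-\chi)y_n+\sqrt{\gamma_n}\,w\big)^{(q)}=u^*+(1-\varepsilon)(1-\chi)e_n+o(1).$$

The last term is supported in $S$ and tends to zero uniformly. As $\max_S|u^*|<1$, we have $u_n'\in\mathcal U$ for large $n$. Also $u_n'\rightharpoonup u^*$. Off $S$ we have $|e_n|=-u^*e_n$, so $e_n\to0$ strongly there. We can therefore fix $\chi$, independently of $\varepsilon$, so that (C4) applies to $u_n'$ for large $n$.

Now $Y_n'/\sqrt{\gamma_n}=\hat Y_n-(\chi v_n,0)+O(\varepsilon)$ and $\langle\sigma^*,e_n'\rangle\le\langle\sigma^*,e_n\rangle$. By Lemma 2.1(iii),

$$\Omega(\hat Y_n)-\Omega\big(\hat Y_n-(\chi v_n,0)\big)=\int_Sa(z^*)(2\chi-\chi^2)v_n^2+o(1)\ge c\|\chi v_n\|^2+o(1).$$

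Applying (2.5) to $u_n$ and $u_n'$, we obtain

$$F_n/\gamma_n\ge\beta\|\hat Y_n-(\chi v_n,0)\|^2+c\|\chi v_n\|^2-C\varepsilon+o(1).$$

Since $\|\hat Y_n\|=1$, the sum of the first two terms is bounded away from zero. For small $\varepsilon$ this is a contradiction. Q.E.D.

The next lemma uses the energy method for compact support in higher order equations, in the spirit of [3].

**Lemma 2.3.** *Let $u\in\mathcal U$ satisfy $a(z)-|b(z)|\ge\delta>0$ on a closed interval $I$, and put $B:=\sum_{j<q}|\sigma^{(j)}\sigma^{(2q-1-j)}|$. With constants depending only on $\delta$ and the data:*

*(i) $\delta\int_{t_1}^{t_2}|\sigma|\le Cs+B(t_1)+B(t_2)$ whenever $[t_1,t_2]\subset I$.*

*(ii) If $I=[t_0-2R,t_0+2R]$ and $\int_I|\sigma|<cR^{2q+1}$, then $\int_{t_0-R}^{t_0+R}|\sigma|\le Cs$.*

*(iii) Let $s=0$, and let $t_0$ be an endpoint of $I$ with $B(t_0)=0$. If $\sigma$ does not vanish identically on any neighbourhood of $t_0$ in $I$, then $B(t)\ge c|t-t_0|^{2q+1}$ on $I$.*

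*Proof.* On $I$ we have $\sigma(au+b)\le-\delta|\sigma|+2ar$. By (2.2) and $q$ integrations by parts, $\int_{t_1}^{t_2}\sigma(au+b)\ge-B(t_1)-B(t_2)$. This gives (i).

Let $m(\ell)$ be the integral of $|\sigma|$ over $\{t\in I:|t-t_0|\le\ell\}$. Let $\bar B(\ell)$ be the sum of the values of $B$ at the points of $I$ at distance $\ell$ from $t_0$. We claim that

$$0<m\le C\bar B\ \text{ on }[\ell_0,\ell_1]\quad\Longrightarrow\quad m(\ell_1)\ge c(\ell_1-\ell_0)^{2q+1}.\tag{2.6}$$

For $\ell\in[\ell_0,\ell_1]$ put $d:=(\varepsilon m(\ell))^{1/(2q+1)}$. If $\ell+d\le\ell_1$, then (2.3) on the adjacent intervals of length $d$ gives

$$m(\ell)\le C\bar B(\ell)\le C'\varepsilon m(\ell)\Big(1+\frac{m(\ell+d)-m(\ell)}{\varepsilon m(\ell)}\Big)^2.$$

With $\varepsilon:=1/(4C')$ this yields $m(\ell+d)\ge(1+\varepsilon)m(\ell)$. Start at $\ell_0$ and repeat this step until $\ell_1$ is passed. The step lengths grow at least geometrically, and the last is at most $(\varepsilon m(\ell_1))^{1/(2q+1)}$. Summing them proves (2.6).

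If $m(R)>2Cs/\delta$, with $C$ from (i), then (2.6) applies on $[R,2R]$. This proves (ii). For (iii), use (2.6) with $\ell_0\to0$ and then (i). Q.E.D.

The part of $[0,T]$ outside $S$ behaves as in the bang-bang theory with $\theta=2q$, even in the presence of chattering.

**Lemma 2.4.** *Under (C3), for all $u\in\mathcal U$ and $h>0$,*

$$\int_{[0,T]\setminus S}|e|\le C\big(h+h^{-2q}\langle\sigma^*,e\rangle\big).$$

*Proof.* Since $\sigma^*e=|\sigma^*||e|$, it suffices to show that $E:=\{t\notin S:|\sigma^*(t)|\le h^{2q}\}$ has measure $O(h)$ for small $h$. Away from the junctions this is clear, because there are only finitely many zeros, all of multiplicity less than $2q$.

Let $\tau$ be a junction. For small $R\ge h$, let $Q_R$ consist of the points at distance between $R$ and $2R$ from $\tau$ on its nonsingular side. On $Q_R$ we have $|\sigma^{*(j)}|\le CR^{2q-j}$ for $j\le2q$. By Lemma 2.3(iii), at each point of $Q_R$ some $j<q$ satisfies $|\sigma^{*(j)}|\ge cR^{2q-j}$. So $Q_R$ is covered by a bounded number of intervals, on each of which such a bound holds with one $j$.

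We use the classical sublevel estimate (see [6]): if $j\ge1$ and $|\varphi^{(j)}|\ge\mu$ on an interval, then $|\varphi|\le\varepsilon$ on a subset of measure at most $C_j(\varepsilon/\mu)^{1/j}$. An interval with $j\ge1$ thus meets $E$ in measure at most $CR(h/R)^{2q/j}\le Ch^2/R$. An interval with $j=0$ meets $E$ only if $R\le Ch$, and the same bound holds. Summing over $R=2^ih$ and adding the points within distance $h$ of $\tau$ completes the proof. Q.E.D.

Integrating (2.1) with $v=u^*$, and using $\langle\sigma,e\rangle\ge\langle\rho,e\rangle\ge-C\gamma$, we obtain under (C3), for $u$ weakly close to $u^*$,

$$\int_S(|\sigma|-r)\le C(s\|e\|+\gamma).\tag{2.7}$$

The following inequality of Łojasiewicz type takes the place of convexity.

**Proposition 2.5.** *Under (C3) and (C4), for all $u$ in a weak neighbourhood of $u^*$,*

$$\gamma+\langle\sigma^*,e\rangle\le CF,\qquad F^2\le Cs^2\big(\|e\|^2+F^{1/2}\big).\tag{2.8}$$

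*Proof.* The first inequality follows from Lemma 2.2 and (2.5). If $J$ is convex, the second follows from $F\le\langle\sigma,e\rangle\le s\|e\|$. So assume that the zeros outside $S$ are simple and that the second inequality fails. Then there is a sequence $u\rightharpoonup u^*$, whose index we omit, with

$$0<F\to0,\qquad s\|e\|=o(F),\qquad s=o(F^{3/4}).$$

By (2.5), $\langle\sigma+\sigma^*,e\rangle=2F+o(F)$. We show that $\limsup\langle\sigma+\sigma^*,e\rangle/F\le0$, a contradiction.

*Singular arcs and junctions.* By Lemma 2.1(ii), along a subsequence $\rho/\sqrt F$ converges to some $\hat\rho$, weakly in $W^{q,2}$ and strongly in $C^{q-1}$. By (2.7), $\int_S|\rho|=\int_S|\sigma|\le C(s+F)=o(\sqrt F)$. Hence $\hat\rho=0$ on $S$.

Let $\tau$ be a junction. Take $R$ so small that $Q:=[\tau-2R,\tau+2R]\subset(0,T)$ and $a(z^*)>0$ on $Q$. Let $0\le\chi\le1$ be a smooth cutoff supported in $Q$, equal to $1$ on $[\tau-R,\tau+R]$, with $|\chi^{(j)}|\le CR^{-j}$. Integrating by parts, using Lemma 2.1(ii) and discarding $\int\chi\tilde ay^2\ge0$, we find

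$$-\int\chi\rho e=-(-1)^q\int y\,(\chi\rho)^{(q)}\le C\sqrt R\,F+C\sqrt F\sum_{j<q}R^{j-q}\|\rho^{(j)}\|_{L^2(Q)}.$$

Since $\hat\rho^{(j)}(\tau)=0$ for $j<q$, Poincaré's inequality gives $R^{j-q}\|\hat\rho^{(j)}\|_{L^2(Q)}\le C\|\hat\rho^{(q)}\|_{L^2(Q)}$. The right-hand side tends to zero with $R$. Moreover $\sigma e\le r|e|$ by (2.1), so

$$\int_{\tau-R}^{\tau+R}\sigma^*e\le\int\chi\sigma e-\int\chi\rho e\le s\|e\|-\int\chi\rho e.$$

With $S_R$ the $R$-neighbourhood of $S$ in $[0,T]$, we conclude that

$$\limsup\frac1F\int_{S_R}(\sigma+\sigma^*)e\le\varepsilon(R),\qquad\lim_{R\to0}\varepsilon(R)=0.\tag{2.9}$$

Choose $R$ so that $\sigma^*\ne0$ on the relative boundary of $S_R$. Only finitely many zeros lie outside $S_R$.

*Simple zeros.* Let $t^*$ be one of them, and let $N$ be a small interval around it in $[0,T]$, disjoint from $S_R$. By (2.2), $\sigma\to\sigma^*$ in $C^1$, so eventually $|\dot\sigma|\ge c$ on $N$. Put $u':=-\operatorname{sgn}\sigma$, and let $\mu$ be the measure of $N\cap\{u\ne u'\}$. Then $s^2\ge c\mu^3$, whence $\mu=o(\sqrt F)$ and

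$$\Big|\int_N(\sigma+\sigma^*)(u-u')\Big|\le4s\sqrt\mu+2\|\rho\|_\infty\mu=o(F).$$

If $\sigma$ has no zero in $N$, which eventually can happen only for $t^*\in\{0,T\}$, then $u'=u^*$ on $N$. Otherwise it has one zero $t'$, and $|t'-t^*|\le C\|\rho\|_\infty\le C\sqrt F$. On $N$, the difference $u'-u^*$ is a constant $\pm2$ between $t^*$ and $t'$ and vanishes elsewhere. Between these points,

$$\sigma(t)+\sigma^*(t)=\dot\sigma^*(t^*)(2t-t^*-t')+o(|t'-t^*|).$$

The linear term integrates to zero. In both cases, $\int_N(\sigma+\sigma^*)e=o(F)$.

*The remaining set.* Here $|\sigma^*|\ge c$, so eventually $(\sigma+\sigma^*)e\le3\sigma e\le3r|e|$. The integral is at most $3s\|e\|=o(F)$.

Adding the three parts and letting $R\to0$ in (2.9) gives the contradiction. Q.E.D.

## 3 Convergence Analysis

Let $P_{\mathcal U}$ denote pointwise truncation to $[-1,1]$. The method is the one studied in [15].

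**Algorithm GPM.**

**Step 0:** Take $u_0\in\mathcal U$ and stepsizes with $0<\lambda_{\min}\le\lambda_k\le1/L$. Put $k=0$.

**Step 1:** Obtain $\sigma_k=\nabla J(u_k)$ from the state and adjoint equations.

**Step 2:** Put $u_{k+1}=P_{\mathcal U}(u_k-\lambda_k\sigma_k)$, increase $k$ by one and return to Step 1.

Quantities associated with $u_k$ carry the index $k$, and $d_k:=\|u_{k+1}-u_k\|$. From now on constants may depend on the sequence, but not on $k$. We can write

$$u_{k+1}-u_k=-\lambda_k(\sigma_k+\eta_k),\tag{3.1}$$

where $\eta_k(t)$ is normal to $[-1,1]$ at $u_{k+1}(t)$. This gives $r_{k+1}\le|\sigma_{k+1}+\eta_k|$ and

$$d_k^2\le\lambda_k\langle\sigma_k,u_k-u_{k+1}\rangle\le\Gamma(u_k)/L,\qquad\Gamma(u):=\int_0^T(\sigma u+|\sigma|).\tag{3.2}$$

With the Lipschitz continuity of $\nabla J$ we obtain the usual descent estimate

$$s_{k+1}^2\le Cd_k^2,\qquad\tfrac L2d_k^2\le J(u_k)-J(u_{k+1}).\tag{3.3}$$

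So $J(u_k)$ is nonincreasing and $\sum(d_k^2+s_k^2)<\infty$. The function $\Gamma$ is weakly continuous, vanishes exactly at extremals, and satisfies $0\le\Gamma\le2\sqrt Ts$. Hence all weak cluster points of $\{u_k\}$ are extremals.

Write $\Delta_hv(t):=v(t+h)-v(t)$, and measure the regularity of the initial control by

$$\phi(h):=h+\sup_{0<h'\le\min\{h,T\}}\int_0^{T-h'}|\Delta_{h'}u_0|^2.$$

The function $\phi$ is increasing, tends to zero with $h$, and satisfies $\phi(Mh)\le4M^2\phi(h)$ for $M\ge1$. If $u_0$ has bounded variation, then $\phi(h)\le Ch$.

The next proposition controls the oscillations of the iterates.

**Proposition 3.1.** *Let (C3) and (C4) hold, and let $u_k\rightharpoonup u^*$. Put $\ell_k:=\|\sigma_k\|_{L^\infty(S)}^{1/(2q)}$. There is $k_0\ge1$ such that, with $\Lambda_k:=\sum_{j=k_0}^{k-1}\ell_j^{2q-1}$, for all $k\ge k_0$ and $h>0$,*

$$\ell_k\le C\big(s_k\|e_k\|+F_k\big)^{\frac1{2q+1}}+Cs_k^{\frac2{4q+1}},\tag{3.4}$$

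$$\|e_k\|^2\le C\big(\phi(h)+h^2\Lambda_k+h^{-2q}F_k\big).\tag{3.5}$$

*Proof.* Let $h_0\le1$ be smaller than the length of every singular arc. Choose $k_0$ so that for $k\ge k_0$ we have (2.7), (2.8), $\ell_k\le h_0$, and $a(z_k)\ge c$ on $S$. By (2.3),

$$|\sigma_k^{(j)}|\le C\ell_k^{2q-j}\quad\text{on }S,\qquad0\le j\le2q.\tag{3.6}$$

Thus $|\sigma_k|\ge\ell_k^{2q}/2$ on a subinterval of $S$ of length $c\ell_k$. If $r_k=|\sigma_k|$ on at least half of it, then $s_k^2\ge c\ell_k^{4q+1}$. Otherwise $\int_S(|\sigma_k|-r_k)\ge c\ell_k^{2q+1}$. With (2.7) and (2.8), this proves (3.4).

For (3.5) we may assume $h\le h_0$, since $\|e_k\|$ is bounded. Let $[t_1,t_2]$ be a singular arc and $I_h:=[t_1,t_2-h]$. Put $w:=1/a(z_k)$ and $\varphi:=\Delta_h\sigma_k$. The functions $w$ and $(b/a)(z_k)$ are uniformly Lipschitz on $S$. So (2.2) and (3.6) give, on $I_h$,

$$\Delta_hu_k=(-1)^qw\varphi^{(2q)}+O(h),\qquad|\varphi^{(j)}|\le Ch\ell_k^{2q-1-j}\quad(j<2q).$$

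Integrate $(-1)^q\int_{I_h}w\varphi^{(2q)}\varphi$ by parts $q$ times, each time setting aside the term that contains $\dot w$. The result is $\int_{I_h}w(\varphi^{(q)})^2\ge0$, plus boundary values of $\pm w\varphi^{(2q-1-j)}\varphi^{(j)}$ and integrals of $\pm\dot w\varphi^{(2q-1-j)}\varphi^{(j)}$ for $j<q$. Each of these is $O(h^2\ell_k^{2q-1})$. Therefore

$$\int_{I_h}\varphi\,\Delta_hu_k\ge-Ch^2\ell_k^{2q-1},\qquad\int_{I_h}\varphi^2\le Ch^2\ell_k^{2q-1}.$$

Truncation is $1$-Lipschitz, so $|\Delta_hu_{k+1}|\le|\Delta_hu_k-\lambda_k\varphi|$. Hence

$$\int_{I_h}|\Delta_hu_{k+1}|^2\le\int_{I_h}|\Delta_hu_k|^2+Ch^2\ell_k^{2q-1}.$$

Each of the first $k_0$ steps increases $|\Delta_hu_k|$ by at most $Ch$, and $u^*$ is Lipschitz on $S$. It follows that

$$\int_{I_h}|\Delta_he_k|^2\le C\big(\phi(h)+h^2\Lambda_k\big).\tag{3.7}$$

Let $\vartheta\in C_c^\infty(0,1)$ be a probability density, and put $\tilde e(t):=\int_0^1\vartheta(\alpha)e_k(t+\alpha h)\,d\alpha$ on $I_h$. By (3.7) for the shifts $\alpha h$, the integral $\int_{I_h}|e_k-\tilde e|^2$ is at most $C(\phi(h)+h^2\Lambda_k)$. Since $e_k=y_k^{(q)}$, integration by parts gives $\int_{I_h}\tilde e^2\le Ch^{-2q}\|y_k\|^2\le Ch^{-2q}F_k$. The rest of the arc contributes at most $4h$ to $\|e_k\|^2$. Lemma 2.4 and (2.8) bound the contribution of $[0,T]\setminus S$. Q.E.D.

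We can now prove the main result.

**Theorem 3.2.** *Let (C1) and (C2) hold, and let the extremal $u^*$ satisfy (C3) and (C4). There is a weak neighbourhood $\mathcal W$ of $u^*$ such that the following holds whenever some iterate of the GPM lies in $\mathcal W$. If $J$ is convex, it holds for every $u_0\in\mathcal U$.*

*(i) The sequence $\{u_k\}$ converges strongly to $u^*$, and for all $k\ge1$*

$$\|u_k-u^*\|^2\le C\phi\big(k^{-\frac1{2q}}\big),\qquad J(u_k)-J(u^*)\le\frac Ck\,\phi\big(k^{-\frac1{2q}}\big).$$

*(ii) If $u_0$ has bounded variation and is continuous at some junction, then for all large $k$*

$$ck^{-\frac1{2q}}\le\|u_k-u^*\|^2\le Ck^{-\frac1{2q}},\qquad ck^{-1-\frac1{2q}}\le J(u_k)-J(u^*)\le Ck^{-1-\frac1{2q}}.$$

*Proof. Attraction.* Choose $\varepsilon$ so that (2.8) holds on $\mathcal V:=\{u\in\mathcal U:\|y\|_{C^{q-1}}\le\varepsilon\}$. By (3.2) there is $\varepsilon'\in(0,\varepsilon)$ such that $\|y_k\|_{C^{q-1}}<\varepsilon'$ implies $u_{k+1}\in\mathcal V$. On the weakly compact part of $\mathcal V$ where $\|y\|_{C^{q-1}}\ge\varepsilon'$, we have $F\ge\mu$ for some $\mu>0$. As $F_k$ is nonincreasing, the iterates never leave

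$$\mathcal W:=\{u\in\mathcal U:\|y\|_{C^{q-1}}<\varepsilon',\ F<\mu\}$$

once they have entered it. Then $s_k\to0$ and (2.8) give $F_k\to0$ and $\gamma_k\to0$, so $u_k\rightharpoonup u^*$. If $J$ is convex, then $u^*$ is the only extremal by (C4), and every sequence enters $\mathcal W$.

*Upper bounds.* Take $k_0$ from the proof of Proposition 3.1. Put

$$h_k:=k^{-\frac1{2q}},\qquad\phi_k:=\phi(h_k),\qquad\kappa:=\frac{2q-1}{2q+1}.$$

Fix $n\ge k_0$, and let $A\ge1$ be the least number such that

$$\|e_k\|^2\le A\phi_k\quad\text{and}\quad F_k\le A\phi_k/k\qquad\text{for }k_0\le k\le n.$$

We bound $A$ independently of $n$. The constants below depend on neither $n$ nor $A$.

Let $k_0\le m<k\le n$ and $Z:=A\phi_m/h_m\ge1$. Consider the indices $j$ with $m<j\le\min\{2m,k\}$, and define $\alpha_j$ by $s_j^2=\alpha_jZh_m^{4q+1}$. We have $F_j\le F_m\le Zh_m^{2q+1}$ and $\|e_j\|^2\le Zh_m$. Also $\sum_j\alpha_j\le Cm$ by (3.3). So (3.4) gives

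$$\ell_j\le Ch_m\big(Z(1+\alpha_j)\big)^{\frac1{2q+1}},\qquad\sum_j\ell_j^{2q-1}\le Cmh_m^{2q-1}Z^\kappa=CZ^\kappa/h_m.$$

Since $\phi_m\le4(h_m/h_k)^2\phi_k$ and $\phi_k\ge h_k$, the last expression is at most

$$CA^\kappa\phi_kh_k^{-2}(h_k/h_m)^{1-\kappa}.$$

Summing over $m=2^ik_0<k$ and adding the term $j=k_0$, we get

$$h_k^2\Lambda_k\le CA^\kappa\phi_k\qquad(k_0\le k\le n).\tag{3.8}$$

Next apply (3.5) with $h=Mh_k$ and $M:=A^{(1-\kappa)/(2q+2)}$. This yields

$$\|e_k\|^2\le C\big(M^2A^\kappa+M^{-2q}A\big)\phi_k\le CA^{\kappa'}\phi_k,\qquad\kappa':=\kappa+\frac{1-\kappa}{q+1}\in\Big(\frac12,1\Big).\tag{3.9}$$

Finally let $2k_0\le k\le n$ and $m:=\lfloor k/2\rfloor$. By (3.3), some $j\in(m,k]$ satisfies $s_j^2\le CF_m/k\le CA\phi_k/k^2$. Since $1/k\le\phi_k$, we also have $F_j^{1/2}\le CA^{1/2}\phi_k$. From (2.8) and (3.9),

$$F_k^2\le F_j^2\le Cs_j^2\big(\|e_j\|^2+F_j^{1/2}\big)\le CA^{1+\kappa'}\phi_k^2/k^2.$$

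For $k<2k_0$ the bound $F_k\le C\phi_k/k$ is trivial. The minimality of $A$ now gives $A\le CA^{(1+\kappa')/2}$. As the exponent is less than one, $A\le C$. This proves (i) and the upper bounds in (ii).

*Lower bounds.* Let $u_0$ have bounded variation and be continuous at the junction $\tau$. Then $\Lambda_k\le C/h_k$ by (3.8). By (3.6) and Taylor's formula at $\tau$, we have $|\dot\sigma_j|\le C(\ell_j+h)^{2q-1}$ on $[\tau-h,\tau+h]$ for $j\ge k_0$. Since truncation is $1$-Lipschitz, on this interval

$$|u_k(t)-u_k(\tau)|\le|u_0(t)-u_0(\tau)|+Ch\big(k_0+\Lambda_k+kh^{2q-1}\big).$$

Put $\delta:=1-\max_S|u^*|$, and take $h=\varepsilon h_k$ with a small fixed $\varepsilon$. For large $k$ the right-hand side is at most $\delta/4$.

If $|u_k(\tau)|\ge1-\delta/2$, then $|e_k|\ge\delta/4$ on the singular half of the interval. Otherwise $|e_k|\ge\delta/4$ a.e. on the other half, where $|u^*|=1$. In both cases $\|e_k\|^2\ge ch_k$.

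Now (3.5) with $h=\varepsilon_1h_k$ gives

$$ch_k\le C(\varepsilon_1+\varepsilon_1^2)h_k+C\varepsilon_1^{-2q}kF_k.$$

For a small fixed $\varepsilon_1$ we obtain $F_k\ge ch_k/k$. Q.E.D.

**Remark 3.3.** For small $\delta>0$, the controls $u^*+\delta\mathbf 1_S\sin(nt)$ are admissible and converge to $u^*$ weakly but not strongly. Since $J$ is weakly continuous, (1.1) fails for every $\theta$. Nevertheless, Theorem 3.2(ii) gives $J(u_k)-J(u^*)\asymp\|u_k-u^*\|^{4q+2}$. Thus (1.1) holds along these iterates, with $\theta=2q$.

**Corollary 3.4.** *In Theorem 3.2, let $u_0$ have bounded variation. Then*

$$\|x_k-x^*\|_\infty+\|p_k-p^*\|_\infty\le Ck^{-\frac1{2q}}.$$

*Proof.* The proof of Lemma 2.1 gives $\|z-z^*\|_\infty\le C(\|y\|_{C^{q-1}}+\sqrt\gamma)$. Since $|y^{(q)}|\le2$, interpolation gives $\|y\|_{C^{q-1}}\le C\|y\|^{2/(2q+1)}$. Now use (2.8) and Theorem 3.2(i). Q.E.D.

If no rate is sought, (C3) and (C4) can be dropped. In the next theorem the limit need not be a minimizer, and its switching structure is arbitrary. The last step of the proof is related to the strong convergence arguments of Bruck [5] and Okochi [13] for convex gradient flows with a symmetry.

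**Theorem 3.5.** *Let (C1) and (C2) hold. Suppose that $u_k\rightharpoonup u^*$, and that $a(z^*(t))>0$ for a.e. $t$ with $|u^*(t)|<1$. Then $\|u_k-u^*\|\to0$.*

*Proof. Localization.* On $\{|u^*|=1\}$ we have $|e_k|=-u^*e_k$, so the convergence is strong there.

At a.e. point of $\{|u^*|<1\}$, the function $\sigma^*$ and its first $2q$ derivatives vanish, and so $a(z^*)>|b(z^*)|$ by (2.2). Let $t_0$ be such a point which is also a density point of the set of such points. Lemma 2.3(i), applied between two of them on either side of $t_0$, shows that $\sigma^*=0$ near $t_0$. There $u^*=-(b/a)(z^*)$, so $z^*$ and $u^*$ are smooth, and $|u^*|\le1-2\delta$ for some $\delta>0$.

Since the iterates are uniformly bounded, it suffices to prove strong convergence near each such $t_0$. Let $I:=[t_0-R,t_0+R]$ with $R$ small, and let $k$ be large. By Lemma 2.3(ii),

$$\int_I|\sigma_k|\le Cs_k.\tag{3.10}$$

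*A moving reference control.* By the implicit function theorem, the equation $K(\zeta,y)=0$ has a smooth solution $y=\Upsilon(\zeta)$ near $(z^*(t_0),0)$, and $\Upsilon(z^*)=0$ on $I$. Let $\bar\zeta_k$ solve

$$\dot\zeta=X(\zeta,\Upsilon(\zeta))+u^*\hat f_1(\zeta)\ \text{ on }I,\qquad\zeta(t_0)=\zeta_k(t_0).$$

Put $\bar y_k:=\Upsilon(\bar\zeta_k)$ and $\bar u_k:=u^*+\bar y_k^{(q)}$. By smooth dependence on the initial value, $\bar u_k\to u^*$ uniformly on $I$ and $\|\bar u_{k+1}-\bar u_k\|_{C^q(I)}\le Cd_k$.

Let $w_k:=y_k-\bar y_k$ and $v_k:=u_k-\bar u_k=w_k^{(q)}$. Since $K(\bar\zeta_k,\bar y_k)=0$, equations (2.4) and Gronwall's lemma give

$$\big|(-1)^q\sigma_k^{(q)}(t)-\tilde a_k(t)w_k(t)\big|\le C\Big|\int_{t_0}^t|w_k|\Big|,\qquad c\le\tilde a_k\le C,$$

with constants independent of $R$.

Put $\psi(t):=R^2-(t-t_0)^2$, $\chi:=\psi^{2q+2}$ and $W_k:=\|\psi^{q+1}w_k\|$. From here on, norms and integrals are taken over $I$. As $\psi$ decreases away from $t_0$, the right-hand side above, multiplied by $\psi^{q+1}$, has norm at most $CRW_k$. We fix $R$ so small that

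$$(-1)^q\int\chi w_k\sigma_k^{(q)}\ge cW_k^2,\qquad\|\psi^{q+1}\sigma_k^{(q)}\|\le CW_k.\tag{3.11}$$

*Lower derivatives.* On any interval $Q$ and for $j<q$,

$$\int_Q|\sigma^{(j)}|^2\le C|Q|^{2(q-j)}\int_Q|\sigma^{(q)}|^2+C|Q|^{-2j-1}\Big(\int_Q|\sigma|\Big)^2.$$

For small $\varepsilon>0$, partition the interior of $I$ into intervals $Q$ on which $|Q|\asymp\varepsilon\psi$. Multiply by $\psi^{2j+2}$ and sum. With (3.10) and (3.11) this gives

$$\sum_{j<q}\|\psi^{j+1}\sigma_k^{(j)}\|\le C\varepsilon W_k+C_\varepsilon s_k.\tag{3.12}$$

For $\varphi\in W^{q,2}(I)$ we have $\int\chi v_k\varphi=(-1)^q\int w_k(\chi\varphi)^{(q)}$, and $|\chi^{(q-j)}|\le C\psi^{q+1}\psi^{j+1}$. Combining this with (3.11) and (3.12), we get

$$\Big|\int\chi v_k\varphi\Big|\le CW_k\sum_{j\le q}\|\psi^{j+1}\varphi^{(j)}\|,\qquad\int\chi v_k\sigma_k\ge cW_k^2-Cs_k^2.\tag{3.13}$$

*Local energy.* Let $V_k:=\int\chi v_k^2$. By (3.1),

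$$v_{k+1}-v_k=-\lambda_k(\sigma_{k+1}+\eta_k)+\varphi_k,\qquad\varphi_k:=\lambda_k(\sigma_{k+1}-\sigma_k)-(\bar u_{k+1}-\bar u_k).$$

Here $\|\varphi_k\|_{C^q(I)}\le Cd_k$ by (2.2). Since $|\bar u_{k+1}|\le1-\delta$, we have $v_{k+1}\eta_k\ge\delta|\eta_k|$. From $V_{k+1}-V_k\le2\int\chi v_{k+1}(v_{k+1}-v_k)$, (3.13) and (3.3), we obtain

$$V_{k+1}-V_k+cW_{k+1}^2+c\int\chi|\eta_k|\le Cd_k^2.$$

Hence $V_k$ converges, $\sum W_k^2<\infty$ and $\sum\int\chi|\eta_k|<\infty$.

*The limit is zero.* For large $m<n$, equation (3.1) gives

$$V_n=\int\chi v_n(u_m-\bar u_n)-\sum_{k=m}^{n-1}\lambda_k\int\chi v_n(\sigma_k+\eta_k).$$

For fixed $m$ the first term tends to zero, because $v_n\rightharpoonup0$ and $\bar u_n\to u^*$ uniformly. By (3.11)–(3.13), $|\int\chi v_n\sigma_k|\le CW_n(W_k+s_k)$. The Cauchy–Schwarz inequality then gives

$$V_n\le o(1)+C\sqrt n\,W_n+C\sum_{k\ge m}\int\chi|\eta_k|.$$

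Since $\sum W_n^2<\infty$, we have $\liminf\sqrt n\,W_n=0$. Letting $n\to\infty$ along a suitable subsequence and then $m\to\infty$, we get $\lim V_n=0$. Thus $u_k\to u^*$ strongly near $t_0$. Q.E.D.

**Corollary 3.6.** *Let (C1) and (C2) hold. Suppose that there are at most countably many extremals, and that each satisfies $a(z)>0$ a.e. on $\{|u|<1\}$. Then the GPM converges strongly to an extremal from every $u_0\in\mathcal U$.*

*Proof.* As $d_k\to0$, the weak cluster points form a connected subset of the compact metrizable space $\mathcal U$. This set is countable, so it is a single point. Apply Theorem 3.5. Q.E.D.

## 4 Illustrations

We verify the assumptions analytically in two examples. In both, the running cost is an additional state and $\mathcal I=\emptyset$, so $\gamma=\|x-x^*\|^2$ for the scalar variable $x$ below.

**Example 4.1.** With $\Psi(x):=\frac14(x^2-1)^2$, consider

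$$\text{minimize }\int_0^1\Psi(x)\,dt\quad\text{subject to}\quad\dot x=u,\quad x(0)=\tfrac12,\quad|u|\le1.$$

Let $u^*=1$ on $[0,\frac12)$ and $u^*=0$ on $S=[\frac12,1]$. Then $\sigma^*(t)=\int_t^1\Psi'(x^*)$ is negative on $[0,\frac12)$ and zero on $S$. Here $q=1$, and on $S$ we have $a=\Psi''(1)=2$ and $b=0$. So (C3) holds.

Every admissible $y=x-x^*$ is nonpositive on $[0,\frac12]$, and hence $\Psi'(x^*)y\ge0$ on $[0,1]$. Moreover $\Psi'<0$ on $[\frac12,\frac34]$ and $\Psi''>0$ on $[\frac34,1]$. Thus $\Psi(x)-\Psi(x^*)\ge cy^2$ for small $\|y\|_\infty$, which gives (C4).

Since $\Psi''(\frac12)<0$, the functional is not convex on any neighbourhood of $u^*$. For every Lipschitz $u_0$ weakly close to $u^*$, Theorem 3.2 gives

$$\|u_k-u^*\|\asymp k^{-1/4},\qquad J(u_k)-J(u^*)\asymp k^{-3/2}.$$

**Example 4.2.** For $q\ge1$ and given initial values, consider

$$\text{minimize }\frac12\int_0^Tx^2\,dt\quad\text{subject to}\quad x^{(q)}=u,\quad|u|\le1.$$

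Suppose that the optimal $x^*$ vanishes on a final interval, the largest such being $S=[\tau,T]$ with $0<\tau<T$. For $q=2$ this is Fuller's problem. In that case the hypothesis holds for every nonzero initial state if $T$ is large, and $u^*$ switches infinitely often before $\tau$ [17].

Here $J$ is convex, $(-1)^q\sigma^{(q)}=x$, $a=1$ and $b=0$, and $\sigma^*=0$ on $S$. For $t<\tau$, Lemma 2.3(i) gives $B(t)\ge\int_t^\tau|\sigma^*|>0$. So every zero outside $S$ has multiplicity less than $q$, and (C3) holds. The identity $F=\langle\sigma^*,e\rangle+\frac12\gamma$ gives (C4).

Hence Theorem 3.2(ii) applies to every continuous initial control of bounded variation. For Fuller's problem it reads

$$\|u_k-u^*\|\asymp k^{-1/8},\qquad J(u_k)-J(u^*)\asymp k^{-5/4}.$$

## 5 Concluding remarks

Under (C1)–(C4), a junction with a singular arc of order $q$ slows the gradient projection method as much as a zero of order $\theta=2q$ does in the bang-bang theory of [15]. The exponent is the same whether or not the control chatters, and convexity is not needed.

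Our proofs use a scalar control, a free endpoint, and the identical vanishing of the brackets in (C2). The rates also exclude singular arcs that touch the control bounds, although Theorem 3.5 allows them. We leave open the rates for such arcs, for several controls with different orders, and for arcs whose local order exceeds the intrinsic one.
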